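# Statistical and computational limits of signal compression with many sparse components in function-on-function regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear function-on-function regression after a wavelet transformation of the predictive curves. The design is fixed, and the Gaussian noise curves have an arbitrary covariance. The coefficient functions are expanded as $\sum_{k\le K}\boldsymbol\alpha_kw_k(t)$, where each loading vector $\boldsymbol\alpha_k$ has its own sparsity pattern. We estimate all components jointly by a short sequence of convex programs. The resulting oracle inequality needs no eigenvalue condition on the design, no eigengap and no minimum signal strength.

The inequality leads to a phase transition. Suppose that the $w_k$ are orthonormal, $\sum_k\|\boldsymbol\alpha_k\|_1^2\le1$, $K=\lfloor n^\gamma\rfloor$ with $0<\gamma\le1/2$, and the noise eigenvalues decay like $k^{-a}$ with $a>1$. For the least favorable normalized design with polynomially many columns, the minimax prediction risk has order $\sqrt{\ln n/n}$, as for one scalar response. Our polynomial-time estimate attains this rate when $a>3/2$. When $a<3/2$ it loses a factor $K^{3/4-a/2}$, up to logarithms, and under the bipartite planted clique conjecture every polynomial-time estimate does so.

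**MSC subject classifications:** 62J05, 62C20, 62R10.

**Keywords and phrases:** Function-on-function regression, signal compression, oracle inequality, semidefinite programming, computational lower bound.

## 1. Introduction

Many studies record several curves for each subject and aim to predict one of them from the others. The basic model for this purpose in functional data analysis (Ramsay and Silverman [26]) is

$$y(t)=\mu(t)+\sum_{q=1}^Q\int_0^1\beta_q(t,s)z_q(s)\,ds+\varepsilon(t),\qquad 0\le t\le1. \tag{1.1}$$

Luo, Qi and Wang [22] expanded the predictive curves in wavelets. This gives an $n\times p$ design $\mathbf X$ and a vector $\boldsymbol\beta(t)$ of $p$ coefficient functions. From the singular value decomposition of the signal $\mathbf X\boldsymbol\beta(t)$ they obtained an expansion $\sum_{k\le K}\boldsymbol\alpha_kw_k(t)$, and they called the approach signal compression. They argued that the loadings $\boldsymbol\alpha_k$ are sparse in the $l_1$ sense, and estimated them successively by nonconvex eigenvalue problems with a squared $l_1$ penalty. Related methods appear in Luo and Qi [19, 20, 21].

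The squared prediction error in [22] has order $s\ln p/n$, where $s$ is the size of the union of the supports of the loadings. The result allows any noise covariance. It requires a restricted eigenvalue condition, separated singular values, a sufficiently strong signal and global solutions of the nonconvex problems. Its constants depend on the number of components in an unspecified way. A basic question about signal compression is therefore open: how much more does it cost to estimate $K$ sparse components than to estimate one?

Most theory for multiple responses also pools the supports of the components. This includes the group Lasso (Lounici *et al.* [18]) and sparse reduced-rank regression (Bunea *et al.* [7], Ma *et al.* [23]). Obozinski *et al.* [25] showed, under conditions on the design, that dissimilar coefficient rows help support recovery. Separate supports were treated by Vu and Lei [28] for principal subspaces, without an efficient algorithm. They were also treated by Richard *et al.* [27], through a norm that is hard to compute, and by Cohen [8], through heuristics. Computational barriers for a sparse component were found by Berthet and Rigollet [3], Ma and Wu [24] and Gao *et al.* [13]. To our knowledge, the joint effect of many components and correlated noise has not been determined.

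In this paper we answer the question for $l_1$-sparse loadings. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the noise covariance, and put

$$\Lambda_K=\sum_{k\le K}\lambda_k,\qquad \Lambda_K^*=\Big(\sum_{k\le K}\lambda_k^{2/3}\Big)^{3/2}+K\Big(\sum_{k>K}\lambda_k^2\Big)^{1/2}. \tag{1.2}$$

Suppose that the $w_k$ are orthonormal, $\sum_k\|\boldsymbol\alpha_k\|_1^2\le R^2$, and the columns of $\mathbf X$ have norm at most $\sqrt n$. Apart from logarithms and a parametric term of order $K/n$, we attain the risk $R\sqrt{\Lambda_K/n}$ without regard to computation, and $R\sqrt{\Lambda_K^*/n}$ in polynomial time. The quantity $\Lambda_K$ is always bounded in $K$, whereas $\Lambda_K^*$ is bounded exactly when $\sum_k\lambda_k^{2/3}<\infty$.

We also prove lower bounds. Let $\lambda_k\asymp k^{-a}$, $R=1$ and $K=\lfloor n^\gamma\rfloor$ with $0<\gamma\le1/2$, and let $p\ge n$ be polynomial in $n$. For the least favorable design the rates are as follows.

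| Noise decay | Minimax risk | Polynomial time |
|---|---|---|
| $a>3/2$ | $\sqrt{\ln n/n}$ | $\sqrt{\ln n/n}$ |
| $a=3/2$ | $\sqrt{\ln n/n}$ | at most $\ln n/\sqrt n$ |
| $1<a<3/2$ | $\sqrt{\ln n/n}$ | $K^{3/4-a/2}/\sqrt n$, up to logarithms |

The lower bound in the last entry is conditional on the bipartite planted clique conjecture. Everything else is unconditional. On the same class, the usual group Lasso bound is $\sqrt{K\ln n/n}$. The critical decay is that of fractional Brownian motion with Hurst index $1/4$ (Bronski [6]).

The upper bounds follow from one oracle inequality, which also covers non-orthogonal expansions with a factor depending on their condition number. Its main ingredient is an iteration in which each fitted score is required to be close to a linear functional of the previous fit. Every step is convex, and the error contracts for every design.

We borrow several ideas. Convexification by allowing arbitrarily many factors is due to Bach *et al.* [1], and convex encoding and decoding were studied by Hazan and Ma [15]. Comparing candidate scores with an estimated signal space is the idea of the MUSIC algorithm (see Lee *et al.* [17]). The relaxation of the squared $l_1$ norm comes from d'Aspremont *et al.* [10], and our weights follow Dalalyan *et al.* [9].

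Section 2 describes the transformed model and Section 3 the estimate. Section 4 gives the oracle inequalities and Section 5 the lower bounds. Two further classes of kernels are treated in Section 6, and Section 7 discusses the results. The theorems and corollaries are proved in the Appendix.

## 2. Wavelet transformation

We expand each predictive curve in an orthonormal wavelet basis up to a finite resolution, and place all coefficients of the $i$-th subject in the $i$-th row of $\mathbf X$. The intercept can be removed by passing to orthonormal coordinates on the orthogonal complement of the constant vector. This costs one observation and preserves Condition 1 below. We therefore work with

$$\mathbf Y(t)=\mathbf F(t)+\boldsymbol\varepsilon(t),\qquad \mathbf F(t)=\mathbf X\boldsymbol\beta(t). \tag{2.1}$$

The matrix $\mathbf X$ is nonrandom, with columns $\mathbf X_1,\dots,\mathbf X_p$.

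Let $H=L^2[0,1]$. Any other separable real Hilbert space may be used instead. For a vector of functions $\mathbf M=(M_1,\dots,M_n)^{\mathrm T}$ we write $\|\mathbf M\|^2=\sum_i\|M_i\|^2$. For $u\in H$, we write $\mathbf Mu$ for the vector $\int\mathbf M(t)u(t)\,dt\in\mathbb R^n$. For a numerical vector $\boldsymbol\alpha$, the product $\boldsymbol\alpha w$ is the vector of functions $\boldsymbol\alpha w(t)$. The letter $C$ denotes absolute constants.

**Condition 1.** *The noise curves are independent centered Gaussian elements of $H$ with a common covariance operator $\Gamma\ne0$.*

Let $e_k$ be the eigenfunctions of $\Gamma$, set $\lambda_k=0$ beyond its rank, and let $\sigma^2=\sum_k\lambda_k<\infty$. Hölder's inequality and the monotonicity of $\lambda_k$ give

$$\Lambda_K\le\Lambda_K^*\le2\min\Big\{\sqrt K\,\sigma^2,\ \Big(\sum_k\lambda_k^{2/3}\Big)^{3/2}\Big\}. \tag{2.2}$$

We measure the error of an estimate by

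$$\mathcal R(\widehat{\boldsymbol\beta},\boldsymbol\beta)=\frac1nE\|\mathbf X\widehat{\boldsymbol\beta}-\mathbf X\boldsymbol\beta\|^2.$$

## 3. Joint signal compression approach

### 3.1. Expansions of the coefficient functions

We call $\sum_k\boldsymbol\alpha_kw_k$ a *$(K,\kappa)$-expansion* if it has at most $K$ terms and the eigenvalues of the Gram matrix $(\langle w_k,w_{k'}\rangle)$ lie in $[1,\kappa]$.

Every signal of rank $K$ has such a representation with $\kappa=1$. Indeed, let $w_k$ be the right singular functions of $\mathbf X\boldsymbol\beta$ and let $\boldsymbol\alpha_k=\boldsymbol\beta w_k$. Then $\mathbf X\boldsymbol\beta=\mathbf X\sum_k\boldsymbol\alpha_kw_k$. Up to scaling this is the expansion in [22]. Other expansions may have sparser loadings, and our results apply to each of them.

Given a $(K,\kappa)$-expansion $\boldsymbol\beta^*$, let $u_k$ be the basis dual to $w_k$ in their span. The scores then satisfy

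$$\mathbf X\boldsymbol\alpha_k=(\mathbf X\boldsymbol\beta^*)u_k. \tag{3.1}$$

The Gram matrix of the $u_k$ is the inverse of that of the $w_k$, so its eigenvalues are at most one. Our method imposes (3.1) approximately, with the unknown signal replaced by its current estimate.

### 3.2. Estimation of the expansion

Fix sets $J_1,\dots,J_N\subset\{1,\dots,p\}$ of size at most $d$. Each loading may use the columns in one of these sets without penalty. Define

$$\omega_{ji}=\operatorname{dist}\big(\mathbf X_i,\ \operatorname{span}\{\mathbf X_{i'}:i'\in J_j\}\big),\qquad |\boldsymbol\alpha|_j=\sum_{i=1}^p\omega_{ji}|\alpha_i|.$$

The basic choice is $N=1$, $J_1=\emptyset$ and $d=0$, for which $\omega_{1i}=\|\mathbf X_i\|_2$. Other choices are needed only in Section 6.

A *system* $z$ is a finite family of quadruples $(j_l,\boldsymbol\alpha_l,u_l,v_l)$ with $1\le j_l\le N$, $\boldsymbol\alpha_l\in\mathbb R^p$ and $u_l,v_l\in H$. There is no bound on the number of quadruples. The system is *admissible* if, for all $f\in H$,

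$$\sum_l\langle f,u_l\rangle^2\le\|f\|^2,\qquad \sum_l\langle f,v_l\rangle^2\le\kappa\|f\|^2,\qquad \sum_l\|v_l\|^2\le\kappa K. \tag{3.2}$$

It represents $\boldsymbol\beta_z=\sum_l\boldsymbol\alpha_lv_l$. We use either the exact penalty or its relaxation,

$$\mathrm{pen}_0(z)=\sum_l|\boldsymbol\alpha_l|_{j_l}^2,\qquad \mathrm{pen}_1(z)=\sum_{j=1}^N\sum_{i,i'=1}^p\omega_{ji}\omega_{ji'}\Big|\sum_{l:j_l=j}\alpha_{li}\alpha_{li'}\Big|.$$

The triangle inequality gives $\mathrm{pen}_1\le\mathrm{pen}_0$. For $\iota\in\{0,1\}$ and a current fit $\mathbf G\in H^n$, define

$$\mathcal J_{\mathbf G}(z)=\|\mathbf Y-\mathbf X\boldsymbol\beta_z\|^2+\eta\Big\{\sum_l\|\mathbf X\boldsymbol\alpha_l-\mathbf Gu_l\|_2^2+\tau\,\mathrm{pen}_\iota(z)\Big\}. \tag{3.3}$$

**Algorithm 3.1.** *Choose an integer $K\ge1$ and numbers $\kappa\ge1$, $\tau>0$, $0<\eta\le1/8$ and $\delta>0$.*

1. *Set $\mathbf G_0=\mathbf Y$ and $T=1+\lceil\log_2n\rceil$.*
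2. *For $h=1,\dots,T$, find an admissible system $z_h$ that minimizes $\mathcal J_{\mathbf G_{h-1}}$ to within $\delta$, and set $\mathbf G_h=\mathbf X\boldsymbol\beta_{z_h}$.*
3. *Return $\widehat{\boldsymbol\beta}^{(\iota)}=\boldsymbol\beta_{z_T}$.*

The approximate minimizers are chosen measurably. With the relaxed penalty, each step is a semidefinite program.

**Theorem 3.1.** *Given $\mathbf X$ and the inner products of the response curves, $\widehat{\boldsymbol\beta}^{(1)}$ can be computed with a number of real arithmetic operations that is polynomial in $n$, $p$, $N$ and*

$$\ln\big(2+\|\mathbf Y\|+\kappa K+\tau+\tau^{-1}+\eta^{-1}+\delta+\delta^{-1}\big).$$

### 3.3. Choice of the number of components and tuning parameters

The fit $\widehat{\mathbf F}=\mathbf X\widehat{\boldsymbol\beta}^{(\iota)}$ may have rank above $K$, but it can be compressed afterwards. Let $\widehat{\mathbf F}_k$ and $\mathbf F_k$ be best rank-$k$ approximations to $\widehat{\mathbf F}$ and $\mathbf F$. Since $\|\widehat{\mathbf F}_k-\widehat{\mathbf F}\|\le\|\mathbf F_k-\widehat{\mathbf F}\|$, we have

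$$\|\widehat{\mathbf F}_k-\mathbf F\|\le\|\mathbf F_k-\mathbf F\|+2\|\widehat{\mathbf F}-\mathbf F\|\qquad\text{for all }k.$$

The bounds below thus control all truncations at once, without eigengaps.

The algorithm does not use $\Gamma$, although the best value of $\tau$ depends on its eigenvalues and on the size of the loadings. If $\Gamma$ is known, the parameters can be selected by a standard splitting argument. Simulate an independent copy $\boldsymbol\varepsilon'$ of the noise, so that $\mathbf Y+\boldsymbol\varepsilon'$ and $\mathbf Y-\boldsymbol\varepsilon'$ are independent. Compute $M$ fits from the first and select the one nearest to the second.

Expanding the squares shows that the error norm of the selected fit exceeds the smallest one by at most $2\xi$. Here $\xi$ is the largest projection of $\boldsymbol\varepsilon-\boldsymbol\varepsilon'$ on a normalized difference of two fits, so $E\xi^2\le C\lambda_1\ln(2M)$. We do not analyze data-driven tuning when $\Gamma$ is unknown.

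## 4. Oracle inequalities in high-dimensional settings

Put

$$\ell=1+\ln(4Np^2),\qquad L=1+d+\ln N+\ell/\tau,$$

and, for $\iota\in\{0,1\}$,

$$\Psi_\iota=L\Lambda_K+K\sum_{k>L}\lambda_k+\iota\,\frac{\sqrt\ell}{\tau}\,\Lambda_K^*. \tag{4.1}$$

**Theorem 4.1.** *Assume Condition 1. For every design $\mathbf X$, every mean $\mathbf F\in H^n$ and every nonrandom $(K,\kappa)$-expansion $\boldsymbol\beta^*=\sum_k\boldsymbol\alpha_kw_k$, the output of Algorithm 3.1 satisfies*

$$\begin{aligned}E\|\mathbf X\widehat{\boldsymbol\beta}^{(\iota)}-\mathbf F\|^2\le{}&(1+16\eta)\big\{\|\mathbf X\boldsymbol\beta^*-\mathbf F\|^2+K\sigma^2\big\}\\&+2\eta\tau\sum_k\min_j|\boldsymbol\alpha_k|_j^2+\frac{72\kappa\Psi_\iota+2\delta}{\eta}.\end{aligned} \tag{4.2}$$

The term $K\sigma^2$ is the variance of least squares on $K$ known, linearly independent scores. The number $L$ measures the complexity of a single loading. In (4.1) it is multiplied by $\Lambda_K\le\sigma^2$ and not by $K\sigma^2$. The reason is that nearly orthogonal components must share the total variance of the noise. The mean $\mathbf F$ need not equal $\mathbf X\boldsymbol\beta$, so the theorem also covers the error from truncating the wavelet series.

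Let $\mathcal B(K,R)$ be the set of all $(K,1)$-expansions with $\sum_k\|\boldsymbol\alpha_k\|_1^2\le R^2$. For this class we only need to fix the scale of the design.

**Condition 2.** *$\|\mathbf X_i\|_2^2\le n$ for $1\le i\le p$.*

Define

$$V_\iota=\ell\Lambda_K+\iota\sqrt\ell\,\Lambda_K^*.$$

**Theorem 4.2.** *Assume Conditions 1 and 2. Use $N=1$, $J_1=\emptyset$, $\kappa=1$, $\eta=1/8$, $\delta\le\sigma^2$ and $\tau=R^{-1}\sqrt{V_\iota/n}$. Then*

$$\sup_{\boldsymbol\beta\in\mathcal B(K,R)}\mathcal R(\widehat{\boldsymbol\beta}^{(\iota)},\boldsymbol\beta)\le C\Big\{\frac{K\sigma^2}{n}+R\sqrt{\frac{V_\iota}{n}}\Big\},\qquad\iota=0,1. \tag{4.3}$$

Two simpler methods provide a comparison. The usual bound for the group Lasso without design conditions has order

$$\sum_i\|\beta_i\|\sqrt{(\sigma^2+\lambda_1\ln p)/n}.$$

The sum equals $\sqrt KR$ when the loadings have disjoint supports and $l_1$ norms $R/\sqrt K$. By (2.2), the second term in (4.3) grows at most like $K^{1/4}$ for every noise covariance.

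Alternatively, $\|\boldsymbol\beta e_k\|_1\le R$ for every $k$. If $\Gamma$ is known, a separate Lasso along each eigenfunction therefore has risk at most $CR\sum_k\sqrt{\lambda_k\ell/n}$. This bound requires $\sum_k\lambda_k^{1/2}<\infty$. Theorem 4.2 replaces the exponent $1/2$ by $2/3$ in polynomial time, and by $1$ without a time limit, at the cost of the term $K\sigma^2/n$.

## 5. Statistical and computational lower bounds

In this section $n\to\infty$, and the other parameters may depend on $n$. To give the data a finite description, we take $H=\mathbb R^n$ and $\Gamma=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with $\lambda_1$ bounded. Estimates may use the values of $\Gamma$, $K$ and $R$.

**Theorem 5.1.** *Assume Condition 1. Let $\mathbf X=\sqrt n\,\mathbf I_n$ and $\rho=R\sqrt{n/\Lambda_K}$. If $n^c\le\rho\le n^{1-c}$ for a fixed $c>0$, then*

$$\inf_{\widehat{\boldsymbol\beta}}\ \sup_{\boldsymbol\beta\in\mathcal B(K,R)}\mathcal R(\widehat{\boldsymbol\beta},\boldsymbol\beta)\ge(1-o(1))\,R\sqrt{\frac{2\Lambda_K\ln(n/\rho)}{n}}.$$

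Under these conditions, (4.3) with $\iota=0$ has the optimal order whenever its second term dominates.

For the computational bound, consider an $n_1\times n_2$ matrix of independent fair bits. Under the null hypothesis it is observed unchanged. Under the alternative, a uniformly chosen $r_1\times r_2$ submatrix is first set to one. We use the bipartite planted clique conjecture (see Brennan and Bresler [4]) in the following form.

**Hypothesis BPC.** *Suppose that $n_1$ and $n_2$ tend to infinity, each is bounded by a power of the other, $r_1=o(\sqrt{n_1})$ and $r_2=o(\sqrt{n_2})$. Then no randomized polynomial-time test has both error probabilities tending to zero.*

We need this hypothesis for unequal $n_1$ and $n_2$, and we do not derive it from the ordinary planted clique conjecture. Tests and estimates may use real arithmetic, elementary functions, and exact uniform and Gaussian samples. An estimate runs in polynomial time if its operation count is polynomial in $n$ and $\ln(2+\|\mathbf Y\|)$.

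**Theorem 5.2.** *Assume Condition 1 and Hypothesis BPC. Let $\mathbf X=\sqrt n\,\mathbf I_n$ and $K\le\sqrt n$. Let $m$ be an integer with $\max(K,n^c)\le m\le n/2$ for a fixed $c>0$. Suppose that $D=K\sqrt m\,\lambda_{2m}$ is positive and*

$$\frac{R^2\ln^2n}{D}\to0,\qquad\frac{nR^2}{DK\ln^2n}\to\infty. \tag{5.1}$$

*Then no randomized polynomial-time estimate satisfies*

$$\sup_{\boldsymbol\beta\in\mathcal B(K,R)}\mathcal R(\widehat{\boldsymbol\beta},\boldsymbol\beta)=o\Big(\frac{R}{\ln n}\sqrt{\frac Dn}\Big). \tag{5.2}$$

The loadings in the proof have disjoint supports. The barrier is thus present even when the sparse expansion is a singular value decomposition of the signal.

For white noise in $2m$ dimensions, $D$ has the same order as $\Lambda_K^*$. The same holds with $m=K$ when $\lambda_k\asymp k^{-a}$ and $1<a<3/2$. The latter case gives the transition described in the Introduction.

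**Corollary 5.3.** *Assume Condition 1. Fix $a>1$, $0<\gamma\le1/2$ and $c'\ge1$. Let $\lambda_k\asymp k^{-a}$ uniformly for $k\le n$, $K=\lfloor n^\gamma\rfloor$ and $n\le p\le n^{c'}$. Consider the maximum risk over $\mathcal B(K,1)$ and over all designs satisfying Condition 2.*

*(a) Its infimum over all estimates has order $\sqrt{\ln n/n}$.*

*(b) For the polynomial-time estimate of Theorem 4.2, it is at most a constant multiple of*

$$\begin{cases}\sqrt{\ln n/n},&a>3/2,\\ \ln n/\sqrt n,&a=3/2,\\ K^{3/4-a/2}(\ln n)^{1/4}/\sqrt n,&a<3/2.\end{cases}$$

*(c) If $a<3/2$ and Hypothesis BPC holds, it is not $o\{K^{3/4-a/2}/(\sqrt n\ln n)\}$ for any polynomial-time estimate.*

## 6. Application to other classes of kernels

Throughout this section, $\eta=1/8$ and $\delta\le\sigma^2$.

### 6.1. Multiple predictive curves

Write $\mathbf X_{qi}$ for the column of the $i$-th wavelet of curve $q$, numbered from coarse to fine. Suppose that $\boldsymbol\beta$ has a $(K,\kappa)$-expansion in which each $\boldsymbol\alpha_k$ is supported on one unknown curve $q_k$. Suppose also that, for some $b\ge0$ and $\nu\ge1/2$,

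$$\|\mathbf X_{qi}\|_2^2\le n\,i^{-2b},\qquad\sum_k\Big(\sum_ii^{\nu-1/2}|\alpha_{k,q_ki}|\Big)^2\le R^2. \tag{6.1}$$

The inner sum is the sequence form of the Besov $B^\nu_{1,1}$ norm, so the loadings may be spatially inhomogeneous. Correlations within and between the predictive curves are unrestricted.

**Corollary 6.1.** *Assume Condition 1 and the setting of (6.1), and put $\zeta=\nu+b$. Use $N=Q$, $d=\lceil\{nR^2/(\kappa V_1)\}^{1/(2\zeta+1)}\rceil$ and $\tau=1/d$. Let $J_q$ consist of the columns $\mathbf X_{qi}$ with $i\le d$. Then the polynomial-time estimate satisfies*

$$\mathcal R(\widehat{\boldsymbol\beta}^{(1)},\boldsymbol\beta)\le C\Big\{\frac{\kappa(K\sigma^2+V_1)}{n}+R^{\frac2{2\zeta+1}}\Big(\frac{\kappa V_1}{n}\Big)^{\frac{2\zeta}{2\zeta+1}}\Big\}.$$

If $\kappa$ is bounded and $\sum_k\lambda_k^{2/3}<\infty$, the number of components enters the order of this bound only through $K/n$. Up to a logarithm, the second term is the rate for one curve, a scalar response and orthogonal columns (Donoho and Johnstone [12]). This holds although each scalar projection of the response may depend on $K$ different curves.

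In this setting a bound on $\kappa$ is a real assumption, because orthogonalizing the $w_k$ would mix different curves.

### 6.2. Exactly sparse loadings

**Corollary 6.2.** *Assume Condition 1. Suppose that $\boldsymbol\beta$ has a $(K,\kappa)$-expansion whose loadings each have at most $d$ nonzero coordinates, where $1\le d\le p$. Let the $J_j$ be all sets of size $d$, and take $\tau=\ell\sqrt K$. Then, for every design,*

$$\mathcal R(\widehat{\boldsymbol\beta}^{(1)},\boldsymbol\beta)\le\frac{C\kappa}{n}\big\{K\sigma^2+\Lambda_K\,d\ln(ep/d)\big\}.$$

The bound is additive in $K$ and $d$, whereas the union of the supports may have size $Kd$. If $\boldsymbol\beta$ has $s$ nonzero coordinates, the singular value expansion has $\kappa=1$ and $K\le d=s$. We then recover the prediction rate of [22, Theorem 4.3], in expectation, without its conditions on the design and the signal. The programs have size $p^{O(d)}$, so they are polynomial only for fixed $d$.

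## 7. Discussion

In the setting of Corollary 5.3, many $l_1$-sparse components can be estimated at the rate of a single one. This is possible in polynomial time when the noise eigenvalues decay with an exponent above $3/2$. Under Hypothesis BPC it is impossible when the exponent is below $3/2$. For rough noise, our computational upper and lower bounds differ by a factor $(\ln n)^{5/4}$.

Our results concern prediction at the observed design, since the coefficient functions need not be identifiable. The semidefinite programs are large, and we have not studied their numerical performance. It remains open whether the additive rate of Corollary 6.2 can be attained in polynomial time for growing $d$ and smooth noise, even with an orthogonal design.

## Appendix A: Proofs of theorems

The first constraint in (3.2), applied to each coordinate, gives

$$\sum_l\|\mathbf Mu_l\|_2^2\le\|\mathbf M\|^2\qquad\text{for every }\mathbf M\in H^n. \tag{A.1}$$

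### A.1. Proof of Theorem 3.1

Let $H_0$ be the span of the response curves. Suppose that the coordinates of $\mathbf G$ lie in $H_0$, as they do initially. Projecting all $u_l$ and $v_l$ onto $H_0$ preserves (3.2) and does not increase (3.3). By induction we may work throughout in $H_0$, which has dimension at most $n$.

For each $j$, consider the quadratic form $\|\mathbf X\boldsymbol\alpha\|_2^2+\sum_i\omega_{ji}^2\alpha_i^2$. Adding an element of its null space to a loading with label $j$ does not change (3.3). We restrict such loadings to a complement of this null space, with coordinates in which the form is the squared Euclidean norm.

Let $\mathbf x_l$ be the coordinate vector of $(\boldsymbol\alpha_l,u_l,v_l)$, and put $\mathbf M_j=\sum_{l:j_l=j}\mathbf x_l\mathbf x_l^{\mathrm T}$. Every tuple of nonnegative definite matrices arises in this way. The constraints (3.2) are linear matrix inequalities in the $\mathbf M_j$. Both $\boldsymbol\beta_z$ and $\sum_l\|\mathbf X\boldsymbol\alpha_l-\mathbf Gu_l\|_2^2$ are linear in them, and $\mathrm{pen}_1$ is a sum of absolute values of linear functions. Hence the problem is convex and has polynomial dimension.

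The empty system has value $\|\mathbf Y\|^2$. It follows that every iterate satisfies $\|\mathbf G\|\le2\|\mathbf Y\|+\sqrt\delta$. By (A.1) and the diagonal terms of $\mathrm{pen}_1$, every admissible system with value at most $\|\mathbf Y\|^2$ satisfies

$$\sum_j\operatorname{tr}\mathbf M_j\le B:=n+\kappa K+2\|\mathbf G\|^2+(2+\tau^{-1})\|\mathbf Y\|^2/\eta.$$

Add this constraint. The feasible set then lies in a ball of radius $B$. It contains the ball of radius $c=1/\{2N(p+2n)\}$ centered at $\mathbf M_j=c\mathbf I$. On this set the criterion is bounded by a polynomial in $B$, $p$ and $\tau$. Separating hyperplanes and subgradients are computable in polynomial time. The ellipsoid method ([2], Lecture 5) therefore finds a feasible $\delta$-minimizer within the stated number of operations. ∎

### A.2. A bound for the noise

**Lemma A.1.** *Assume Condition 1. Let $U\subset\mathbb R^n$ be a nonrandom subspace, and let $\mathbf P^\perp$ be the projection onto $U^\perp$. There is a random variable $Z\ge0$ with $EZ^2\le18\kappa\Psi_\iota$ such that, simultaneously for all admissible systems,*

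$$|\langle\boldsymbol\varepsilon,\mathbf P^\perp\mathbf X\boldsymbol\beta_z\rangle|\le Z\Big\{\sum_l\|\mathbf P^\perp\mathbf X\boldsymbol\alpha_l\|_2^2+\tau\,\mathrm{pen}_\iota(z)\Big\}^{1/2}.$$

*Proof.* **Step 1: factorization of the noise.** Define the nonincreasing sequence

$$\theta_k=L\lambda_k+\sum_{i>L}\lambda_i+\iota\frac{\sqrt\ell}{\tau}\Big\{\lambda_k^{2/3}\Big(\sum_{i\le K}\lambda_i^{2/3}\Big)^{1/2}+\Big(\sum_{i>K}\lambda_i^2\Big)^{1/2}\Big\}.$$

Then $\sum_{k\le K}\theta_k=\Psi_\iota$. Put $c_k=\lambda_k/\theta_k$, with $c_k=0$ if $\lambda_k=0$. Splitting the sums at $L$ and at $K$, respectively, we obtain

$$\max_kc_k\le\frac1L,\qquad\sum_kc_k\le2,\qquad\text{and, if }\iota=1,\quad\sum_kc_k^2\le\frac{2\tau^2}{\ell}. \tag{A.2}$$

Write $\boldsymbol\varepsilon=\sum_k\sqrt{\lambda_k}\,\mathbf g_ke_k$ with independent standard Gaussian vectors $\mathbf g_k\in\mathbb R^n$. Let

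$$\phi(\mathbf x)=\sum_kc_k(\mathbf g_k^{\mathrm T}\mathbf x)^2,\qquad \mathbf t_l=\mathbf P^\perp\mathbf X\boldsymbol\alpha_l.$$

The Cauchy–Schwarz inequality over $(k,l)$ gives

$$|\langle\boldsymbol\varepsilon,\mathbf P^\perp\mathbf X\boldsymbol\beta_z\rangle|^2\le\Big\{\sum_l\phi(\mathbf t_l)\Big\}\sum_k\theta_kf_k,\qquad f_k=\sum_l\langle v_l,e_k\rangle^2.$$

By (3.2), $0\le f_k\le\kappa$ and $\sum_kf_k\le\kappa K$. Hence $\sum_k\theta_kf_k\le\kappa\Psi_\iota$. It remains to find $\Xi$ with $E\Xi\le18$ such that, for all systems,

$$\sum_l\phi(\mathbf t_l)\le\Xi\Big\{\sum_l\|\mathbf t_l\|_2^2+\tau\,\mathrm{pen}_\iota(z)\Big\}. \tag{A.3}$$

We can then take $Z^2=\kappa\Psi_\iota\Xi$.

**Step 2: Gaussian tools.** Suppose that $M$ random variables satisfy $P\{\xi_i>f(x)\}\le e^{-x}$ for all $x>0$, where $f$ is increasing and concave. By the union bound, their maximum is stochastically dominated by $f(\ln M+W)$, with $W$ standard exponential. Jensen's inequality gives

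$$E\max_i\xi_i\le f(1+\ln M). \tag{A.4}$$

For a bounded symmetric set $A$, let $r(A)$ be its Euclidean radius and $w(A)=E\sup_{\mathbf x\in A}\mathbf g^{\mathrm T}\mathbf x$ its Gaussian width. The Chevet–Gordon inequality [14] states that, for a standard Gaussian matrix $\mathbf W$ and two such sets,

$$E\sup_{\mathbf x\in A,\ \mathbf y\in A'}\mathbf x^{\mathrm T}\mathbf W\mathbf y\le r(A)w(A')+r(A')w(A).$$

Take $A'$ to be the ellipsoid with semiaxes $\sqrt{c_k}$, passing to the limit if there are infinitely many. For $r(A)\le1$, (A.2) gives $E\sup_A\sqrt\phi\le\sqrt2+w(A)/\sqrt L$.

This supremum is an $L^{-1/2}$-Lipschitz function of the Gaussian variables. By Gaussian concentration, it exceeds its mean by more than $\sqrt{2x/L}$ with probability at most $e^{-x}$. For symmetric sets $A_1,\dots,A_N$ of radius at most one and width at most $w$, (A.4) now yields

$$E\max_j\sup_{A_j}\phi\le\Big\{\sqrt2+\frac{w}{\sqrt L}+\sqrt{\frac{2(1+\ln N)}{L}}\Big\}^2. \tag{A.5}$$

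Let $\mathbf Q_j$ project onto the orthogonal complement of $U+\operatorname{span}\{\mathbf X_i:i\in J_j\}$. Then $\boldsymbol\Pi_j=\mathbf P^\perp-\mathbf Q_j$ is an orthogonal projection of rank at most $d$, and $\|\mathbf Q_j\mathbf X_i\|_2\le\omega_{ji}$. Let $\mathbf x_{ji}$ be the unit vector in the direction of $\mathbf Q_j\mathbf X_i$, omitting zero vectors.

**Step 3: the exact penalty.** Take

$$A_j=\{\mathbf P^\perp\mathbf X\boldsymbol\alpha:\ \|\mathbf P^\perp\mathbf X\boldsymbol\alpha\|_2^2+\tau|\boldsymbol\alpha|_j^2\le1\}.$$

For $\mathbf x\in A_j$ we have

$$\mathbf g^{\mathrm T}\mathbf x\le\|\boldsymbol\Pi_j\mathbf g\|_2+\tau^{-1/2}\max_i|\mathbf g^{\mathrm T}\mathbf x_{ji}|.$$

Thus $w(A_j)\le\sqrt d+\sqrt{2\ln(2p)/\tau}\le\sqrt{2L}$. The variable $\Xi=\max_j\sup_{A_j}\phi$ satisfies (A.3) by homogeneity, and (A.5) gives $E\Xi\le18$.

**Step 4: the relaxed penalty.** Let $\Xi_1$ be the maximum of $\phi$ over the unit balls of the ranges of the $\boldsymbol\Pi_j$. Since $1+d+\ln N\le L$, inequality (A.5) gives $E\Xi_1\le(\sqrt2+\sqrt3)^2<10$. Next put

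$$\mathbf D=\sum_kc_k(\mathbf g_k\mathbf g_k^{\mathrm T}-\mathbf I_n),\qquad\Xi_2=\tau^{-1}\max_{j,i,i'}|\mathbf x_{ji}^{\mathrm T}\mathbf D\mathbf x_{ji'}|.$$

By polarization, $\tau\Xi_2$ is at most the maximum of $\pm\mathbf x^{\mathrm T}\mathbf D\mathbf x$ over the normalized nonzero vectors $\mathbf x_{ji}\pm\mathbf x_{ji'}$. This is a maximum of at most $4Np^2$ variables. Each is distributed as $\pm\sum_kc_k(\chi_k-1)$, where the $\chi_k$ are independent chi-square variables with one degree of freedom.

By Laurent and Massart [16, Lemma 1], each exceeds $2(x\sum_kc_k^2)^{1/2}+2x\max_kc_k$ with probability at most $e^{-x}$. Hence (A.2), (A.4) and $L\ge\ell/\tau$ give $E\Xi_2\le2\sqrt2+2<5$.

Since $\phi(\mathbf x)\le2\|\mathbf x\|_2^2+\mathbf x^{\mathrm T}\mathbf D\mathbf x$ and $\mathbf Q_j\mathbf t_l=\mathbf Q_j\mathbf X\boldsymbol\alpha_l$,

$$\begin{aligned}\sum_l\phi(\mathbf Q_{j_l}\mathbf t_l)&\le2\sum_l\|\mathbf Q_{j_l}\mathbf t_l\|_2^2+\sum_{j,i,i'}(\mathbf Q_j\mathbf X_i)^{\mathrm T}\mathbf D(\mathbf Q_j\mathbf X_{i'})\sum_{l:j_l=j}\alpha_{li}\alpha_{li'}\\&\le(2+\Xi_2)\Big\{\sum_l\|\mathbf Q_{j_l}\mathbf t_l\|_2^2+\tau\,\mathrm{pen}_1(z)\Big\}.\end{aligned}$$

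Also $\sum_l\phi(\boldsymbol\Pi_{j_l}\mathbf t_l)\le\Xi_1\sum_l\|\boldsymbol\Pi_{j_l}\mathbf t_l\|_2^2$. The decomposition $\mathbf t_l=\boldsymbol\Pi_{j_l}\mathbf t_l+\mathbf Q_{j_l}\mathbf t_l$ is orthogonal, and $\sqrt\phi$ is a seminorm. The triangle and Cauchy–Schwarz inequalities therefore give (A.3) with $\Xi=\Xi_1+2+\Xi_2$, whose mean is below $18$. ∎

### A.3. Proof of Theorem 4.1

Put $\mathbf F^*=\mathbf X\boldsymbol\beta^*$ and $A=\sum_k\min_j|\boldsymbol\alpha_k|_j^2$. Let $\mathbf P$ project onto $U=\operatorname{span}\{\mathbf X\boldsymbol\alpha_k\}$, and let $Z$ be given by Lemma A.1. Then

$$\mathbf P^\perp\mathbf F^*=0,\qquad E\|\mathbf P\boldsymbol\varepsilon\|^2\le K\sigma^2.$$

Neither $\mathbf P$ nor $Z$ depends on the iteration.

Consider one step, with input $\mathbf G$, solution $\widehat z=\{(\widehat j_l,\widehat{\boldsymbol\alpha}_l,\widehat u_l,\widehat v_l)\}$ and output $\widehat{\mathbf F}$. Write $g=\|\mathbf G-\mathbf F^*\|$ and $\boldsymbol\Delta=\widehat{\mathbf F}-\mathbf F^*$. Let $\pi(z)$ denote the expression in braces in (3.3).

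Form the system $z^*=\{(j_k,\boldsymbol\alpha_k,u_k,w_k)\}$, where $j_k$ minimizes $|\boldsymbol\alpha_k|_j$ and the $u_k$ are the dual functions. It is admissible by Section 3.1. Equations (3.1) and (A.1) give

$$\pi(z^*)\le g^2+\tau A. \tag{A.6}$$

Multiply the vectors and functions in $\widehat z$ by $\sqrt{1-\eta}$, multiply those in $z^*$ by $\sqrt\eta$, and join the two families. The new system is admissible and has fit $(1-\eta)\widehat{\mathbf F}+\eta\mathbf F^*$. Its value of $\pi$ is at most $(1-\eta)\pi(\widehat z)+\eta\pi(z^*)$. Since $\widehat z$ is a $\delta$-minimizer,

$$\mathcal J_{\mathbf G}(\widehat z)\le(1-\eta)\mathcal J_{\mathbf G}(\widehat z)+\eta\mathcal J_{\mathbf G}(z^*)-\eta(1-\eta)\|\boldsymbol\Delta\|^2+\delta.$$

Rearranging, substituting $\mathbf Y=\mathbf F+\boldsymbol\varepsilon$ and using (A.6), we get

$$\begin{aligned}\|\widehat{\mathbf F}-\mathbf F\|^2+\eta\pi(\widehat z)\le{}&\|\mathbf F^*-\mathbf F\|^2+2\langle\boldsymbol\varepsilon,\boldsymbol\Delta\rangle-(1-\eta)\|\boldsymbol\Delta\|^2\\&+\eta g^2+\eta\tau A+\delta/\eta.\end{aligned} \tag{A.7}$$

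The part of the noise term inside $U$ satisfies

$$2\langle\mathbf P\boldsymbol\varepsilon,\boldsymbol\Delta\rangle-(1-\eta)\|\boldsymbol\Delta\|^2\le\frac{\|\mathbf P\boldsymbol\varepsilon\|^2}{1-\eta}. \tag{A.8}$$

For the other part, observe that

$$\mathbf P^\perp\mathbf X\widehat{\boldsymbol\alpha}_l=\mathbf P^\perp(\mathbf X\widehat{\boldsymbol\alpha}_l-\mathbf G\widehat u_l)+\mathbf P^\perp(\mathbf G-\mathbf F^*)\widehat u_l.$$

The triangle inequality and (A.1) imply

$$\Big\{\sum_l\|\mathbf P^\perp\mathbf X\widehat{\boldsymbol\alpha}_l\|_2^2+\tau\,\mathrm{pen}_\iota(\widehat z)\Big\}^{1/2}\le\sqrt{\pi(\widehat z)}+g.$$

Since $\mathbf P^\perp\boldsymbol\Delta=\mathbf P^\perp\widehat{\mathbf F}$, Lemma A.1 gives

$$2\langle\boldsymbol\varepsilon,\mathbf P^\perp\boldsymbol\Delta\rangle\le2Z\big\{\sqrt{\pi(\widehat z)}+g\big\}\le\eta\pi(\widehat z)+\eta g^2+2Z^2/\eta. \tag{A.9}$$

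Combine (A.7)–(A.9) with $g^2\le2\|\mathbf G-\mathbf F\|^2+2\|\mathbf F^*-\mathbf F\|^2$. At every step,

$$\|\mathbf G_h-\mathbf F\|^2\le4\eta\|\mathbf G_{h-1}-\mathbf F\|^2+B,$$

where

$$B=(1+4\eta)\|\mathbf F^*-\mathbf F\|^2+\frac{\|\mathbf P\boldsymbol\varepsilon\|^2}{1-\eta}+\eta\tau A+\frac{2Z^2+\delta}{\eta}.$$

We have $(4\eta)^T\le4\eta/n$ and $E\|\mathbf G_0-\mathbf F\|^2=n\sigma^2$. Therefore

$$E\|\mathbf G_T-\mathbf F\|^2\le\frac{EB}{1-4\eta}+4\eta\sigma^2.$$

On $[0,1/8]$, the functions $(1+4\eta)/(1-4\eta)$ and $4\eta+1/\{(1-\eta)(1-4\eta)\}$ are convex. They are at most $1+16\eta$ at both endpoints, and hence throughout. Together with $1/(1-4\eta)\le2$ and $EZ^2\le18\kappa\Psi_\iota$, this proves (4.2). ∎

### A.4. Proof of Theorem 4.2

Take $\boldsymbol\beta^*=\boldsymbol\beta$. Condition 2 gives $\sum_k|\boldsymbol\alpha_k|_1^2\le nR^2$. Since $L=1+\ell/\tau$, we have $\Psi_\iota\le2K\sigma^2+V_\iota/\tau$. The right side of (4.2) is thus at most $C(K\sigma^2+\tau nR^2+V_\iota/\tau)$. Substituting $\tau$ and dividing by $n$ gives (4.3). ∎

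### A.5. Proof of Theorem 5.1

Let $r_n(\rho)$ be the minimax squared error for a mean vector in the $l_1$ ball of radius $\rho$ in $\mathbb R^n$, observed with standard Gaussian noise. In the stated range of $\rho$, Donoho and Johnstone [11] proved that

$$r_n(\rho)=(1+o(1))\,\rho\sqrt{2\ln(n/\rho)}.$$

The ball is compact, so it carries a prior whose Bayes risk is $r_n(\rho)$.

For each $k\le K$ with $\lambda_k>0$, draw $\boldsymbol\xi_k$ independently from this prior. Set $w_k=e_k$ and $\boldsymbol\alpha_k=\sqrt{\lambda_k/n}\,\boldsymbol\xi_k$. Then $\sum_k\|\boldsymbol\alpha_k\|_1^2\le\rho^2\Lambda_K/n=R^2$.

The observations $\lambda_k^{-1/2}\mathbf Ye_k=\boldsymbol\xi_k+\mathbf g_k$ form independent copies of the vector problem. The remaining coordinates of $\mathbf Y$ are independent noise. The Bayes risk is therefore $\Lambda_Kr_n(\rho)/n$, which is the claimed bound. ∎

### A.6. Proof of Theorem 5.2

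Suppose that a polynomial-time estimate satisfies (5.2). We construct a test that contradicts Hypothesis BPC. Matrix norms and inner products below are those of Frobenius.

**Step 1: parameters.** Put

$$\mu_0=(10\ln n)^{-1/2},\qquad r_2=\Big\lfloor\frac{\sqrt m}{\ln n}\Big\rfloor,\qquad h^2=\frac{\mu_0^2r_2}{2},\qquad r_1=\Big\lfloor R\sqrt{\frac{n}{K\lambda_{2m}h^2}}\Big\rfloor.$$

Then $h^2\asymp\sqrt m/\ln^2n$ and $r_1\asymp R\sqrt{n/D}\,\ln n$. By (5.1), $r_1\to\infty$ and $r_1=o(\sqrt n)$.

Set $n_1=n-(K-1)r_1$ and $n_2=m$. Since $K\le\sqrt n$, we have $n_1/n\to1$. Hence Hypothesis BPC applies to $(n_1,n_2,r_1,r_2)$. For $\mathcal E=r_1h^2$, condition (5.1) and $m\ge K$ give

$$\frac{\mathcal E}{K}\to\infty,\qquad\frac{K\lambda_{2m}\mathcal E}{n}\asymp\frac{R}{\ln n}\sqrt{\frac Dn}. \tag{A.10}$$

**Step 2: passage to Gaussian data.** This step follows [24] and Brennan *et al.* [5]. Let $f_0$ and $f_1$ be the densities of $N(0,1)$ and $N(\mu_0,1)$. Independently replace each one in the binary matrix by a draw from $f_1$. Replace each zero by a draw from $(2f_0-f_1)_+/(1+\varsigma)$, where

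$$\varsigma=\int(f_1-2f_0)_+\le P\Big\{N(0,1)>\frac{\ln2}{\mu_0}-\frac{\mu_0}2\Big\}\le\sqrt2\,n^{-2.4}.$$

The second law can be sampled by rejection from $f_0$, with acceptance probability at least $1/2$. Stopping after $n$ trials adds an exponentially small error.

A fair bit is mapped to a law within total variation distance $\varsigma$ of $N(0,1)$, and there are at most $n^2$ entries. At a total cost of $o(1)$ in probability, we may thus assume the following. Given the planted sets, the resulting matrix $\mathbf W$ has independent normal entries of variance one. Their mean is $\mu_0$ on the planted submatrix and zero elsewhere.

With an independent standard Gaussian matrix $\mathbf W'$, put $\mathbf W_\pm=(\mathbf W\pm\mathbf W')/\sqrt2$. These matrices have a common mean $\mathbf S$ and independent standard Gaussian noise. Under the null hypothesis $\mathbf S=0$. Under the alternative $\mathbf S=h\mathbf 1_I\mathbf w^{\mathrm T}$, where $|I|=r_1$ and $\|\mathbf w\|_2=1$.

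**Step 3: hiding the signal among $K$ components.** Let $m'=m+K-1\le2m$. Make $\mathbf W_+$ the upper left block of an $n\times m'$ matrix $\mathbf Z$, and fill the other entries with independent standard normal variables.

Divide the last $(K-1)r_1$ rows into groups $I_2,\dots,I_K$ of size $r_1$. For $2\le k\le K$, add $h$ to the entries of column $m+k-1$ in the rows $I_k$. Under the alternative, the mean of $\mathbf Z$ is $\sum_{k\le K}\mathbf S_k$ with $\mathbf S_k=h\mathbf 1_{I_k}\mathbf w_k^{\mathrm T}$. Here $\mathbf S_1$ is $\mathbf S$ padded with zeros, the sets $I_k$ are disjoint, and the $\mathbf w_k$ are orthonormal.

Draw a uniform $n\times n$ permutation matrix $\boldsymbol\Pi$ and a Haar orthogonal $m'\times m'$ matrix $\mathbf O$. Put $\widetilde{\mathbf Z}=\boldsymbol\Pi\mathbf Z\mathbf O$ and $\widetilde{\mathbf S}_k=\boldsymbol\Pi\mathbf S_k\mathbf O$. The row sets now form a uniform ordered family of disjoint sets, and the right factors form an independent uniform orthonormal frame.

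Consequently $\widetilde{\mathbf S}_1,\dots,\widetilde{\mathbf S}_K$ are exchangeable. They are mutually orthogonal and have squared norm $\mathcal E$. The noise in $\widetilde{\mathbf Z}$ is standard Gaussian and independent of them.

Multiply $\widetilde{\mathbf Z}$ by $\sqrt{\lambda_{2m}}$ and append zero columns to obtain an $n\times n$ matrix. To the entries of column $k$, add independent centered normal variables. Their variance is $\lambda_k-\lambda_{2m}$ for $k\le m'$, and $\lambda_k$ otherwise. Call the result $\mathbf Y$.

Under the alternative, given the $\widetilde{\mathbf S}_k$, this matrix follows (2.1) with noise covariance $\Gamma$. Its coefficient belongs to $\mathcal B(K,R)$, because

$$\sum_k\|\boldsymbol\alpha_k\|_1^2=K\lambda_{2m}h^2r_1^2/n\le R^2.$$

Under both hypotheses, $\|\mathbf Y\|$ is bounded by a fixed power of $n$ with probability tending to one. We stop if this bound fails, so the estimate runs in time polynomial in $n$.

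**Step 4: the test.** Let $\mathbf T$ consist of the first $m'$ columns of $\mathbf X\widehat{\boldsymbol\beta}/\sqrt{\lambda_{2m}}$. Let $\mathbf B$ be the upper left $n_1\times m$ block of $\boldsymbol\Pi^{\mathrm T}\mathbf T\mathbf O^{\mathrm T}$. We reject the null hypothesis if $\mathbf B\ne0$ and

$$\frac{\langle\mathbf B,\mathbf W_-\rangle}{\|\mathbf B\|}>\frac18\sqrt{\frac{\mathcal E}{K}}. \tag{A.11}$$

The noise $\mathbf W_--\mathbf S$ is independent of $(\mathbf B,\mathbf S)$. Given this pair, the left side of (A.11) is normal with mean $\langle\mathbf B,\mathbf S\rangle/\|\mathbf B\|$ and variance one. By (A.10), the probability of rejection under the null hypothesis tends to zero.

Under the alternative, put $\boldsymbol\Delta=\mathbf T-\sum_k\widetilde{\mathbf S}_k$. Equations (5.2) and (A.10) give $E\|\boldsymbol\Delta\|^2=o(K\mathcal E)$. The matrix $\boldsymbol\Delta$ depends on the components only through their sum. Exchangeability and Bessel's inequality therefore yield

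$$E\langle\boldsymbol\Delta,\widetilde{\mathbf S}_1\rangle^2=\frac1KE\sum_{k\le K}\langle\boldsymbol\Delta,\widetilde{\mathbf S}_k\rangle^2\le\frac{\mathcal E}{K}E\|\boldsymbol\Delta\|^2=o(\mathcal E^2).$$

Thus, with probability tending to one,

$$\langle\mathbf B,\mathbf S\rangle=\langle\mathbf T,\widetilde{\mathbf S}_1\rangle=\mathcal E+\langle\boldsymbol\Delta,\widetilde{\mathbf S}_1\rangle\ge\frac{\mathcal E}2,\qquad\|\mathbf B\|\le\|\mathbf T\|\le2\sqrt{K\mathcal E}.$$

The conditional mean in (A.11) is then at least $\frac14\sqrt{\mathcal E/K}$, so the probability of rejection tends to one. This contradicts Hypothesis BPC. ∎

### A.7. Proofs of the corollaries

*Corollary 5.3.* Here $\sigma^2\asymp\Lambda_K\asymp1$, $\ell\asymp\ln n$ and $K/n\le n^{-1/2}$. By (1.2), $\Lambda_K^*$ has order $1$ for $a>3/2$, order $(\ln n)^{3/2}$ for $a=3/2$, and order $K^{3/2-a}$ for $a<3/2$. Theorem 4.2 gives (b) and the upper bound in (a).

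For the lower bounds, pad $\sqrt n\,\mathbf I_n$ with zero columns. Theorem 5.1 applies with $\rho\asymp\sqrt n$ and completes (a). For (c), take $m=K$, so that $D\asymp K^{3/2-a}$. This grows as a power of $n$, and $DK=O(K^{3/2})=O(n^{3/4})$. Hence (5.1) holds and Theorem 5.2 applies. ∎

*Corollary 6.1.* On curve $q_k$, the weights for $J_{q_k}$ vanish when $i\le d$ and are at most $\sqrt n\,i^{-b}$ otherwise. By (6.1),

$$\tau\sum_k|\boldsymbol\alpha_k|_{q_k}^2\le nR^2d^{-2\zeta}.$$

Also $L\le3\ell d$, so $\Psi_1\le3dV_1+K\sigma^2$. Theorem 4.1 bounds the risk by $C\{R^2d^{-2\zeta}+\kappa(dV_1+K\sigma^2)/n\}$. The choice of $d$ gives the result. ∎

*Corollary 6.2.* We have $\min_j|\boldsymbol\alpha_k|_j=0$ and $L\le2+d+\ln\binom pd\le4d\ln(ep/d)$. By (2.2), $\sqrt\ell\,\Lambda_K^*/\tau\le2\sigma^2$. The result follows from Theorem 4.1. ∎
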